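\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}
\newcommand{\head}[1]{\par\medskip{\small\bf #1}}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\begin{document}

\begin{center}
{\LARGE\bf Decoupled Conditions for Quadratic Stability of Linear Multi-Agent Systems with Parameter Uncertainties over Directed Graphs\par}
\vskip 0.4cm
Claude. Autonomous unpublished manuscript
\end{center}

\vskip 0.6cm

{\noindent\small{\bf Abstract}: This paper studies the quadratic stability of networks of nominally identical linear agents with different real norm-bounded uncertainties. On undirected graphs, this property is known to be equivalent to $H_\infty$ bounds on decoupled systems, one for each eigenvalue of the pinned Laplacian. The result is extended here to all nonnegatively weighted directed graphs in which every agent is reachable from a pinned one. The decoupled bounds remain necessary after being relaxed by a factor $\nu\sin(\pi/2\nu)<\pi/2$, where $\nu$ counts the phases of an eigenvector modulo $\pi/2$. Directed cycles show that this factor is optimal for every $\nu$. The bounds are sufficient after being tightened by a scaled condition number, which may be infinite, and this number is shown to be optimal for each individual graph when agents of all dimensions are allowed. The graphs on which the original equivalence holds for all agents are then completely classified, and the class is the same for single-input agents with one uncertain parameter. In particular, the equivalence holds for all agents and all pinning gains if and only if every strongly connected component is detail balanced. Both continuous and discrete time are treated.\par}

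\section{Introduction}

A basic aim in the control of multi-agent systems is to certify a large network by computations of the size of one agent. For identical linear agents, nominal stability can be decided in this way on any graph, by testing one small system for each Laplacian eigenvalue \cite{fax}. Once the agents carry different uncertainties, these small systems become coupled, and it is no longer clear how much they say about the network.

Agents with common nominal dynamics and different real norm-bounded uncertainties are considered by Li, Duan, Xie and Liu \cite{li}. Their main theorem states that, on a connected undirected graph, the network is quadratically stable with uncertainty bound $\delta$ if and only if all the decoupled systems are stable with $H_\infty$ norms below $1/\delta$. Eigenvalue tests for normal interconnection matrices are derived from integral quadratic constraints in \cite{kao}. For diagonalizable interconnections, the $H_\infty$ norm of a network is estimated in \cite{massioni} through the condition number of an eigenvector matrix. Scalar dynamic perturbations are treated in \cite{hara19}, where the decoupled test is shown to be exact if the interconnection matrix is diagonally similar to a normal one. The same class of matrices is used in the recent study \cite{hara26} of robust instability. Sufficient conditions for networks with nonlinearities are given in \cite{song} for directed graphs and in \cite{nguyen} for undirected graphs and directed cycles. The matrix cube theorems \cite{bn,bnr} estimate quadratic stability margins within a factor $\pi/2$, by means of a linear matrix inequality (LMI) of the size of the whole system.

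The exact decoupled tests above all assume symmetry or normality, possibly after scaling, and leave open whether such an assumption is needed. Real parameters cause a further difficulty. A dynamic perturbation can supply any phase, so the necessity of a decoupled test follows by giving all agents the same perturbation. A real parameter cannot do this for a mode with a nonreal Laplacian eigenvalue. It will be seen that the necessity part of the theorem of \cite{li} fails even on a directed triangle whose pinned Laplacian is normal.

This paper extends that theorem to nonnegatively weighted directed graphs in which every agent is reachable from a pinned one. Let $\delta_q$ be the quadratic stability margin and $\delta_m$ the margin predicted by the decoupled systems. Theorem 1 gives
$$\frac{\delta_m}{\chi}\leq\delta_q\leq\nu\sin\Big(\frac{\pi}{2\nu}\Big)\delta_m,$$
where $\chi\in[1,\infty]$ and the integer $\nu$ depend only on the graph and the pinning gains. Both equal one for undirected graphs. The left inequality follows by combining the estimate of \cite{massioni} with diagonal scaling, and the new point is that $\chi$ is the best constant for every graph, over agents of arbitrary dimensions. The right inequality refines the factor $\pi/2$ and is best possible on uniformly pinned directed cycles (Theorem 2). Theorem 3 determines all the graphs on which the two margins always agree. The normality condition of \cite{hara19}, imposed on each strongly connected component, turns out to be necessary but not sufficient, and the missing condition concerns the phases of the eigenvectors.

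Section 2 fixes the notation. Continuous-time networks are analyzed in Section 3 and discrete-time networks in Section 4. Section 5 contains two examples, and Section 6 concludes the paper.

\section{Graph Theory and Notation}

The imaginary unit is $\jj$, and $*$ denotes the conjugate transpose. The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\cond(V)=\|V\|\|V^{-1}\|$. The $i$-th coordinate vector is $e_i$. The $H_\infty$ norm of a stable transfer matrix, possibly with complex coefficients, is the supremum of its norm over the whole imaginary axis, or over the unit circle in discrete time.

A weighted directed graph $\mathcal{G}$ on the nodes $1,\dots,N$ is given by numbers $a_{ik}\geq0$ with $a_{ii}=0$. There is an edge from $k$ to $i$ when $a_{ik}>0$. The Laplacian $\mathcal{L}$ has off-diagonal entries $-a_{ik}$ and zero row sums. A strongly connected component is \emph{detail balanced} if there are $g_i>0$ with $g_ia_{ik}=g_ka_{ki}$ for all $i,k$ in that component.

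A \emph{scaling} is a diagonal matrix with positive diagonal entries. A real matrix $M$ is \emph{diagonally normalizable} if $SMS^{-1}$ is normal for some scaling $S$. Define
$$\chi(M)=\inf\{\cond(SV):\ S\text{ is a scaling},\ V^{-1}MV\text{ is diagonal}\},$$
where $V$ may be complex, and put $\chi(M)=\infty$ if $M$ is not diagonalizable. This is the optimally scaled condition number \cite{bauer} of an eigenvector matrix. It equals one if $M$ is diagonally normalizable.

For a complex vector $v\neq0$, let $\nu(v)$ be the number of distinct arguments of its nonzero entries modulo $\pi/2$. Equivalently, it is the number of distinct values of $v_i^4/|v_i|^4$. Finally, let
$$\kappa(\nu)=\nu\sin\frac{\pi}{2\nu}.$$
This sequence begins with $1,\sqrt2,3/2$ and increases to $\pi/2$.

\section{Quadratic Stability of Uncertain Continuous-Time Multi-Agent Systems}

\subsection{Decoupled Conditions on Directed Graphs}

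As in \cite{li}, the agents and the controller are
\begin{equation}\label{agent}
\dot x_i=(A+DF_iE)x_i+Bu_i,\qquad
u_i=cK\Big(\sum_{k=1}^Na_{ik}(x_i-x_k)+d_ix_i\Big),
\end{equation}
where $x_i\in\mathbf{R}^n$, $u_i\in\mathbf{R}^m$, $c>0$, and all matrices are real. The uncertainties $F_i\in\mathbf{R}^{p\times q}$ may vary in time and satisfy $\|F_i\|\leq\delta$. The numbers $d_i\geq0$ are the pinning gains, and node $i$ is pinned if $d_i>0$. The data $(A,B,D,E,K,c)$ will be called a \emph{model}. A model is \emph{elementary} if $m=p=q=1$, with $n$ arbitrary.

\head{Assumption 1}. Every node is pinned or can be reached by a directed path from a pinned node.

\medskip
Let $\hL=\mathcal{L}+\diag(d_1,\dots,d_N)$, and let $\Lambda$ be its set of eigenvalues. Number the nodes so that $\hL$ is block lower triangular, with irreducible diagonal blocks $L_1,\dots,L_r$ corresponding to the strongly connected components. Blocks of order one count as irreducible.

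For a real square matrix $M$, denote by $\Sigma(M)$ the system
\begin{equation}\label{net}
\dot x=\bA_\Delta x,\qquad \bA_\Delta=\bA+\bD\Delta\bE,
\end{equation}
where $\bA=I\otimes A+cM\otimes BK$, $\bD=I\otimes D$, $\bE=I\otimes E$ and $\Delta=\diag(F_1,F_2,\dots)$. The closed-loop network is $\Sigma(\hL)$. Write $T_M(s)=\bE(sI-\bA)^{-1}\bD$. The same formula with a complex number $\lambda$ in place of $M$ gives the decoupled systems
$$T_\lambda(s)=E(sI-A_\lambda)^{-1}D,\qquad A_\lambda=A+c\lambda BK.$$
By triangularizing $M$, the matrix $\bA$ is Hurwitz exactly when $A_\lambda$ is Hurwitz for all eigenvalues $\lambda$ of $M$.

\head{Definition 1} \cite{kpz}. The system $\Sigma(M)$ is quadratically stable at level $\delta>0$ if some real $P>0$ satisfies $\bA_\Delta^TP+P\bA_\Delta<0$ whenever $\|F_i\|\leq\delta$ for all $i$.

\head{Definition 2}. A model is \emph{regular} if all $A_\lambda$, $\lambda\in\Lambda$, are Hurwitz and the $T_\lambda$ are not all zero. For such a model, $\delta_m=1/\max_{\lambda\in\Lambda}\|T_\lambda\|_\infty$, and $\delta_q$ is the supremum of the levels at which the network is quadratically stable.

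\medskip
Three standard results will be used.

\head{Lemma 1} \cite{bp}. Under Assumption 1, every $\lambda\in\Lambda$ has a positive real part. Each $L_b$ has a real eigenvalue $\mu_b$ with positive left and right eigenvectors.

\head{Lemma 2} \cite{kpz,boyd,desouza}. For real matrices, $\bA$ is Hurwitz and $\|\bE(sI-\bA)^{-1}\bD\|_\infty<1/\delta$ if and only if $\bA P+P\bA^T+\delta^2\bD\bD^T+P\bE^T\bE P<0$ for some $P>0$. In that case the matrices $\bA+\bD\Delta\bE$, $\|\Delta\|\leq\delta$, have a common quadratic Lyapunov function. The last conclusion also holds in discrete time, if $\bA$ is Schur stable and the same norm bound holds.

\head{Lemma 3} \cite{rantzer}. Let $\bA$ be Hurwitz and let $Q(z,w)$ be a Hermitian form with real coefficients. Suppose that $Q(T_M(\jj\omega)w,w)<0$ for all complex $w\neq0$ and all $\omega\in\mathbf{R}\cup\{\infty\}$. Then there is a real symmetric $P$ such that $2x^TP(\bA x+\bD w)+Q(\bE x,w)<0$ for all real $(x,w)\neq0$.

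\medskip
The next lemma reduces the problem to the components.

\head{Lemma 4}. Let $S_1,\dots,S_r$ be scalings. The network is quadratically stable at level $\delta$ if and only if each $\Sigma(S_bL_bS_b^{-1})$ is.

\head{Proof}. The change of coordinates $S_b\otimes I$ commutes with $\bD\Delta\bE$, so one may take $S_b=I$. By induction it suffices to treat a lower triangular $\bA_\Delta$ with two diagonal blocks. If $P$ is a common Lyapunov matrix, then the lower right block of $\bA_\Delta^TP+P\bA_\Delta<0$ and the upper left block of $\bA_\Delta P^{-1}+P^{-1}\bA_\Delta^T<0$ give quadratic stability of the two subsystems. Conversely, let $P_1,P_2$ be common Lyapunov matrices for them. Since $\Delta$ ranges over a compact set, a Schur complement shows that $\diag(P_1,\epsilon P_2)$ is one for $\bA_\Delta$ when $\epsilon>0$ is small.\done

For complex vectors $y,z$, not necessarily of equal dimension, and real $t$, put
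$$\beta_t(y,z)=|\re(e^{\jj t}y)|\,|\re(e^{\jj t}z)|+|\im(e^{\jj t}y)|\,|\im(e^{\jj t}z)|.$$
The second part of the following lemma is a form of the classical perimeter bound for polygons \cite{reinhardt}.

\head{Lemma 5}.
\begin{itemize}
\item[1)] Given $y$ and $z$, there is $t_0$ such that $\beta_t(y,z)\geq|y||z|\,|\cos2(t-t_0)|$ for all $t$.
\item[2)] Let $f(\theta)=\sum_{l=1}^\nu\rho_l|\cos(\theta-\theta_l)|$ with $\rho_l\geq0$. Then $\kappa(\nu)\max f\geq\sum_l\rho_l$. Equality holds if the $\rho_l$ are equal and $\theta_l=l\pi/\nu$.
\end{itemize}

\head{Proof}. 1) Assume $|y|=|z|=1$. Define $\vartheta_y(t)\in[0,\pi/2]$ by
$$(\cos\vartheta_y(t),\sin\vartheta_y(t))=\big(|\re(e^{\jj t}y)|,|\im(e^{\jj t}y)|\big).$$
The values of this unit vector at $t$ and $t'$ are at distance at most $|e^{\jj t}-e^{\jj t'}|$, so $\vartheta_y$ is $1$-Lipschitz. Also, $\vartheta_y(t+\pi/2)=\pi/2-\vartheta_y(t)$. Hence $h=\vartheta_y-\vartheta_z$ is $2$-Lipschitz and satisfies $h(t+\pi/2)=-h(t)$. It therefore vanishes on a set $t_0+\frac\pi2\mathbf{Z}$. If $\sigma\leq\pi/4$ is the distance from $t$ to this set, then
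$$\beta_t(y,z)=\cos h(t)\geq\cos2\sigma=|\cos2(t-t_0)|.$$

2) The zeros of the cosines divide $\mathbf{R}/\pi\mathbf{Z}$ into $\nu$ intervals, some possibly of length zero. On each interval $f$ coincides with a sinusoid $\sum_l\pm\rho_l\cos(\theta-\theta_l)$, whose amplitude is at most $\max f$. The integral of $f$ over such an interval of length $\ell$ is thus at most $2\sin(\ell/2)\max f$. Summing and using the concavity of the sine gives
$$2\sum_l\rho_l=\int_0^\pi f\leq2\kappa(\nu)\max f.$$
In the special case, all intervals have length $\pi/\nu$ and $f$ has period $\pi/\nu$. Each sinusoid then has equal values at the two ends of its interval and peaks at the midpoint with the value $\max f$. All the estimates are then equalities.\done

The graph enters the main result through the numbers
$$\chi=\max_{b}\chi(L_b),\qquad
\nu_\lambda=\min\{\nu(v):\ v\neq0,\ L_bv=\lambda v\text{ for some }b\},\quad\lambda\in\Lambda.$$
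Note that $\nu_\lambda=1$ for real $\lambda$, and that $\nu_\lambda$ never exceeds the size of the largest component.

\head{Theorem 1}. Suppose that Assumption 1 holds.
\begin{itemize}
\item[1)] If the network is quadratically stable at level $\delta$, then for every $\lambda\in\Lambda$ the matrix $A_\lambda$ is Hurwitz and
$$\|T_\lambda\|_\infty<\frac{\kappa(\nu_\lambda)}{\delta}<\frac{\pi}{2\delta}.$$
\item[2)] If $\chi<\infty$, and $A_\lambda$ is Hurwitz with $\|T_\lambda\|_\infty<1/(\chi\delta)$ for every $\lambda\in\Lambda$, then the network is quadratically stable at level $\delta$.
\end{itemize}
In particular, every regular model satisfies $1/\chi\leq\delta_q/\delta_m\leq\kappa(\max_\lambda\nu_\lambda)$.

\head{Proof}. (Necessity) The choice $\Delta=0$ shows that all $A_\lambda$ are Hurwitz. Fix $\lambda$ with $\gamma=\|T_\lambda\|_\infty>0$, and choose $b$ and $v$ with $L_bv=\lambda v$ and $\nu(v)=\nu_\lambda=:\nu$. By Lemma 4, $\Sigma(L_b)$ has a common Lyapunov matrix $P$. The bold matrices below refer to this system.

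Since $T_\lambda$ is strictly proper, there are $\omega\in\mathbf{R}$ and a complex unit vector $\eta$ with $|T_\lambda(\jj\omega)\eta|=\gamma$. Let
$$\xi=(\jj\omega I-A_\lambda)^{-1}D\eta,\qquad\zeta=E\xi,\qquad X=v\otimes\xi,\qquad y=\bD^TPX,$$
and let $y_i$ be the blocks of $y$. Then $|\zeta|=\gamma$, $X\neq0$ and $\bA X=\jj\omega X-\bD(v\otimes\eta)$. Consequently,
$$\re(X^*P\bA X)=-\re\sum_iv_iy_i^*\eta.$$
For real $x$, maximizing $x^TP\bA_\Delta x$ over each $F_i$ separately gives
$$x^TP\bA x+\delta\sum_i|(\bD^TPx)_i|\,|Ex_i|\leq0,$$
with strict inequality if $x\neq0$. Apply this to the real and imaginary parts of $e^{\jj t}X$ and add. The result is
\begin{equation}\label{key}
\delta\sum_i\beta_t(y_i,v_i\zeta)<\re\sum_iv_iy_i^*\eta\qquad\text{for all }t.
\end{equation}

Partition the support of $v$ into classes $C_1,\dots,C_\nu$ such that $v_i=|v_i|e^{\jj\phi_l}\jj^{m_i}$ for $i\in C_l$, with integers $m_i$. Put $Y_l=\sum_{i\in C_l}\bar v_iy_i$. The function $\beta_t$ is positively homogeneous in each argument, and is unchanged when both are multiplied by $\jj$. Hence
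$$\beta_t(y_i,v_i\zeta)=\beta_t(e^{\jj\phi_l}\bar v_iy_i,e^{\jj\phi_l}\zeta),\qquad i\in C_l.$$
It is also subadditive in the first argument. By Lemma 5, there are therefore numbers $t_l$ such that
$$\sum_{i\in C_l}\beta_t(y_i,v_i\zeta)\geq\beta_t(e^{\jj\phi_l}Y_l,e^{\jj\phi_l}\zeta)\geq\gamma|Y_l|\,|\cos2(t-t_l)|.$$
The right side of \eqref{key} equals $\re\sum_lY_l^*\eta$. Thus
$$\delta\gamma\max_t\sum_{l=1}^\nu|Y_l|\,|\cos2(t-t_l)|<\sum_{l=1}^\nu|Y_l|.$$
The last sum is positive, and the second part of Lemma 5 yields $\delta\gamma<\kappa(\nu)$.

(Sufficiency) For each $b$, choose a scaling $S$ and an eigenvector matrix $V$ of $L_b$ with $\cond(SV)\max_\lambda\|T_\lambda\|_\infty<1/\delta$. For $M=SL_bS^{-1}$, the transfer matrix $((SV)^{-1}\otimes I)T_M(SV\otimes I)$ is block diagonal with blocks $T_\lambda$. Hence $\|T_M\|_\infty<1/\delta$, and Lemmas 2 and 4 finish the proof.\done

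\head{Remark 1}. For an undirected graph, $\chi=1$ and all $\nu_\lambda=1$, so Theorem 1 becomes Theorem 1 of \cite{li}. The same equivalence is obtained whenever all components are detail balanced. This covers acyclic graphs, for which $\hL$ itself need not be diagonalizable. Unlike the necessity proof in \cite{li}, the argument above assigns different uncertainties to different agents.

\subsection{Optimality of the Constants}

Two lemmas are needed. The first constructs elementary models with a prescribed frequency response. Let $\Gamma$ be the circle $\{\alpha\in\mathbf{C}:|\alpha|^2=\re\alpha\}$.

\head{Lemma 6}. Suppose that Assumption 1 holds. Let $f_l(\lambda)=\theta_l/(1-\zeta_l\lambda)$, $l=1,\dots,h$, have complex coefficients with $\zeta_l\lambda\neq1$ on $\Lambda$. Define $f_{-l}$ by $\theta_{-l}=\bar\theta_l$ and $\zeta_{-l}=\bar\zeta_l$. Let $\mathcal{M}$ be a finite set of square matrices with spectra in $\Lambda$, containing the scalars $\lambda\in\Lambda$. For each $\epsilon>0$ there is an elementary model, with all $A_\lambda$ Hurwitz, that has the following property. For every real $\omega$ there are $l\in\{\pm1,\dots,\pm h\}$ and $\alpha\in\Gamma$ such that
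$$\|T_M(\jj\omega)-\alpha f_l(M)\|\leq\epsilon\qquad\text{for all }M\in\mathcal{M}.$$
Moreover, for each $l$ this inequality holds at $\omega=l$ with $\alpha=1$. In particular, $\max_\lambda\|T_\lambda\|_\infty$ is within $\epsilon$ of $\max_{l,\lambda}|f_l(\lambda)|$.

\head{Proof}. Fix $l>0$. Remove from the plane parallel closed rays that start at the points $1/\lambda$, $\lambda\in\Lambda$, and miss $0$ and $\zeta_l$. The remaining domain is simply connected. Let $\psi$ be a conformal map of the unit disk onto it with $\psi(0)=0$, and let $\psi(\rho)=\zeta_l$. The Taylor polynomials of $\alpha\mapsto\psi(\rho\alpha)$ converge uniformly on $|\alpha|\leq1$. Adding a small multiple of $\alpha$ to one of them gives a polynomial $\varphi_l$ with $\varphi_l(0)=0$ and $\varphi_l(1)=\zeta_l$, which omits all the values $1/\lambda$ on $|\alpha|\leq1$. Let $\varphi_{-l}$ have the conjugate coefficients. It omits the same values, since $\Lambda$ is closed under conjugation.

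For $\sigma>0$, the function $\alpha_l^\sigma(s)=\sigma/(s-\jj l+\sigma)$ maps the closed right half plane into the closed unit disk, the imaginary axis into $\Gamma$, and $\jj l$ to $1$. In that half plane, $|\alpha_l^\sigma(s)|\leq\sigma/|s-\jj l|$. Define
$$g_1(s)=\sum_l\theta_l\alpha_l^{\sigma_1}(s),\qquad g_2(s)=\sum_l\varphi_l(\alpha_l^{\sigma_2}(s)),$$
where $l=\pm1,\dots,\pm h$. Both functions are real, stable and strictly proper. At each point of the closed right half plane, all terms of $g_2$ but one are $O(\sigma_2)$, uniformly in the point. Hence $\sigma_2$ can be fixed so small that $1-\lambda g_2$ has no zero there for any $\lambda\in\Lambda$, and
$$\|\theta_l(I-g_2(\jj l)M)^{-1}-f_l(M)\|\leq\epsilon/2\qquad\text{for all }l\text{ and }M\in\mathcal{M}.$$

Take a real realization $[\,g_1\ \ g_2\,]=E(sI-A)^{-1}[\,D\ \ B\,]$ with $A$ Hurwitz, and set $K=E$, $c=1$. Then $\det(sI-A_\lambda)=(1-\lambda g_2(s))\det(sI-A)$, so $A_\lambda$ is Hurwitz. Moreover, $T_M=g_1(I-g_2M)^{-1}$, and the second factor is bounded and continuous on the imaginary axis. Let $l$ be an index nearest to $\omega$. As $\sigma_1\to0$,
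$$T_M(\jj\omega)-\alpha_l^{\sigma_1}(\jj\omega)\,\theta_l(I-g_2(\jj l)M)^{-1}\to0$$
uniformly in $\omega$. A small $\sigma_1$ therefore gives the required model.\done

\head{Lemma 7}. Suppose that Assumption 1 holds and that $M_b=S_bL_bS_b^{-1}$ is normal for scalings $S_b$, $b=1,\dots,r$. For a nonreal $\lambda\in\Lambda$, let
$$\varrho=\max\Big\{\sum_i|\re(v_i^2)|:\ |v|=1,\ M_bv=\lambda v\text{ for some }b\Big\}.$$
Then the supremum of $\delta_q/\delta_m$ over regular elementary models is at least $1/\varrho$.

\head{Proof}. As $\epsilon\to0$, the function $f(\mu)=\jj\epsilon/(\lambda+\epsilon-\mu)$ equals $\jj$ at $\lambda$ and tends to zero on the rest of $\Lambda$. Let $\Pi_b$ be the orthogonal projection onto $\ker(M_b-\lambda I)$, which may be zero. Lemma 6 provides a sequence of regular elementary models such that $\delta_m\to1$ and, uniformly in $\omega$, the distance from $T_{M_b}(\jj\omega)$ to
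$$\mathcal{N}_b=\{\jj\alpha\Pi_b,\ -\jj\alpha\bar\Pi_b:\ \alpha\in\Gamma\}$$
tends to zero for each $b$.

Fix $\delta<1/\varrho$ and $b$, and write $\Pi=\Pi_b$. Since $\lambda\neq\bar\lambda$, one has $\Pi\bar\Pi=0$. Thus $R=\Pi+\bar\Pi$ is a real orthogonal projection, and $J=\jj(\Pi-\bar\Pi)$ is real and skew-symmetric, with $RJ=J$ and $\|J\|\leq1$. Consider
$$Q(z,w)=|Rz|^2+\tau_1|(I-R)z|^2-\re(z^*Jw)-\tau_2|w|^2.$$
For real $z$, let $v=\Pi z$, $z'=Rz=2\re v$ and $z''=z-z'$. Then $|z'|^2=2|v|^2$ and $J^Tz=2\im v$. For $\Delta=\diag(F_i)$ with $|F_i|\leq\delta$, it follows that
$$z^TJ\Delta z=2\sum_iF_i\im(v_i^2)+z'^TJ\Delta z''\leq\delta\varrho|z'|^2+\delta|z'||z''|,$$
where the definition of $\varrho$ is applied to $e^{-\jj\pi/4}v$. Since $\delta\varrho<1$, one can choose $\tau_1$ large and then $\tau_2>0$ small so that $Q(z,\Delta z)\geq0$ for all such $z$ and $\Delta$.

If $z=\jj\alpha\Pi w$ with $\alpha\in\Gamma$, then $Rz=z$ and $\re(z^*Jw)=(\re\alpha)|\Pi w|^2=|z|^2$. The same computation applies to $z=-\jj\alpha\bar\Pi w$. Hence $Q(Tw,w)=-\tau_2|w|^2$ for every $T$ in the compact set $\mathcal{N}_b$, which contains $0$. Sufficiently far along the sequence, Lemma 3 therefore applies to $\Sigma(M_b)$. Setting $w=\Delta\bE x$ in its conclusion gives $\bA_\Delta^TP+P\bA_\Delta<0$. The case $\Delta=0$ gives $P>0$, because $\bA$ is Hurwitz. This holds for each $b$, so Lemma 4 shows that eventually $\delta_q\geq\delta$.\done

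\head{Theorem 2}.
\begin{itemize}
\item[1)] Suppose that Assumption 1 holds, and let $t$ be finite with $1\leq t\leq\chi$. There are a regular model with $\delta_m=1$ and constant real $F_i$ with $\|F_i\|\leq1/t$ for which the state matrix of the network has the eigenvalue $0$. Consequently, the infimum of $\delta_q/\delta_m$ over regular models equals $1/\chi$.
\item[2)] Let $\mathcal{G}$ be the directed cycle with $N\geq3$ nodes, unit weights and equal positive pinning gains. Then the supremum of $\delta_q/\delta_m$ equals $\kappa(N/\gcd(N,4))$, whether it is taken over all regular models or only over the elementary ones.
\end{itemize}

\head{Proof}. 1) Let $R(\lambda)=\sum_{l=0}^hR_l\lambda^l$, $h\geq1$, be a real square matrix polynomial. Define a model $\dot x=Ax+Bu+Dw$, $z=Ex$, with state $x=(\xi^0,\dots,\xi^h,y^0,\dots,y^h)$, by
$$\begin{aligned}
\dot\xi^0&=-\xi^0+w,\qquad\dot\xi^l=-\xi^l+u^l\quad(1\leq l\leq h),\\
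\dot y^l&=-y^l+y^{l-1}+R_l\xi^l\quad(0\leq l\leq h),\qquad z=y^h,
\end{aligned}$$
where $y^{-1}=0$, $Kx=(\xi^0,\dots,\xi^{h-1})$ and $c=1$. Then $A_\lambda+I$ is nilpotent and
\begin{equation}\label{poly}
T_M(s)=(s+1)^{-h-2}\sum_lM^l\otimes R_l,\qquad\|T_\lambda\|_\infty=\|R(\lambda)\|.
\end{equation}
Let $M=L_b$ be a block with $\chi(M)=\chi$. It suffices to find $R$ with $\max_\Lambda\|R(\lambda)\|=1$, a real block diagonal $\Delta$ with $\|\Delta\|\leq1/t$, and $w\neq0$ such that
\begin{equation}\label{loop}
w=\Delta T_M(0)w.
\end{equation}
Indeed, $-\bA^{-1}\bD w$ is then a nonzero null vector of the state matrix of $\Sigma(M)$, which is a diagonal block of the state matrix of the network.

Suppose first that $\chi<\infty$. It is enough to treat $t=\chi$. Let $\Pi_\lambda$ be the spectral projections of $M$, and let $\mathcal{H}$ be the space of real symmetric $H$ with $\Pi_\lambda^*H\Pi_\mu=0$ for $\lambda\neq\mu$. There are no $H\in\mathcal{H}$ and real diagonal $G$ with
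\begin{equation}\label{lmi}
H<G<\chi^2H.
\end{equation}
For otherwise $H>0$, and $H$-orthonormal bases of the eigenspaces form an eigenvector matrix $V$ with $V^*HV=I$. Then $I<V^*GV<\chi^2I$ and $\cond(G^{1/2}V)<\chi$, which is impossible.

The pairs $(G-H,\chi^2H-G)$ thus form a subspace disjoint from the open cone of positive definite pairs. By separation, there are real $X,Y\geq0$, not both zero, such that
$$\tr X(G-H)+\tr Y(\chi^2H-G)=0$$
for all diagonal $G$ and all $H\in\mathcal{H}$. Varying $G$ gives $X_{ii}=Y_{ii}$. Since $\bar\Pi_\lambda=\Pi_{\bar\lambda}$, the matrix $\re(\Pi_\lambda^*\eta\eta^*\Pi_\lambda)$ lies in $\mathcal{H}$ for every complex vector $\eta$. These choices of $H$ give
$$\Pi_\lambda X\Pi_\lambda^*=\chi^2\Pi_\lambda Y\Pi_\lambda^*.$$
Put $W=X^{1/2}$ and $Z=Y^{1/2}$. By the polar decomposition, there are unitary $U_\lambda$ with $\Pi_\lambda WU_\lambda=\chi\Pi_\lambda Z$. They can be chosen real for real $\lambda$, and so that $U_{\bar\lambda}=\bar U_\lambda$. Set $U_\lambda=0$ at the points of $\Lambda$ that are not eigenvalues of $M$. Lagrange interpolation gives a real matrix polynomial $R$ with $R(\lambda)=U_\lambda^T$ on $\Lambda$, and
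$$\sum_lM^lWR_l^T=\sum_\lambda\Pi_\lambda WU_\lambda=\chi Z.$$
Let $w_i^T$ and $z_i^T$ be the rows of $W$ and $Z$, and stack the $w_i$ and $z_i$ into vectors $w$ and $z$. The last identity says that $T_M(0)w=\chi z$. Since $|w_i|^2=X_{ii}=Y_{ii}=|z_i|^2$, the vector $w$ is nonzero, and $w_i=O_iz_i$ for real orthogonal matrices $O_i$. Then $F_i=O_i/\chi$ satisfies \eqref{loop}.

Suppose next that $\chi=\infty$. The real polynomial $\psi(\lambda)=\prod_{\mu\in\Lambda}(\lambda-\mu)$ has simple roots, so $\psi(M)_{ik}\neq0$ for some $i,k$. Let $l\geq0$ be the length of a shortest path from $i$ to $k$ in the component. Then $(M^l)_{ki}\neq0$, because all the nonzero terms in this entry have the same sign. With $\ell=\max_\Lambda|\lambda|$, take
$$R(\lambda)=\diag\big(\tau\psi(\lambda),(\lambda/\ell)^l\big),\qquad\text{where}\quad\tau\psi(M)_{ik}(M^l)_{ki}=t^2\ell^l.$$
Then $\max_\Lambda\|R(\lambda)\|=1$. Direct substitution verifies \eqref{loop} for
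$$w=e_k\otimes e_1+\frac{\tau\psi(M)_{ik}}{t}\,e_i\otimes e_2,\qquad
\Delta=\frac1t\big(e_ie_i^T\otimes e_2e_1^T+e_ke_k^T\otimes e_1e_2^T\big).$$
Here $\|\Delta\|=1/t$, also when $i=k$. In both cases $\delta_q\leq1/t$, and Theorem 1 gives the value of the infimum.

2) Put $\nu=N/\gcd(N,4)$. The matrix $\hL$ is normal, with simple eigenvalues and eigenvectors $(e^{2\pi\jj ik/N})_{i=1}^N$, $k=0,\dots,N-1$. The fourth powers of their entries are $\nu$-th roots of unity. So $\nu_\lambda\leq\nu$, and Theorem 1 gives the upper bound. For $k=1$ the eigenvalue is nonreal, and
$$\varrho=\max_\theta\frac1N\sum_{i=1}^N\Big|\cos\Big(\theta+\frac{4\pi i}{N}\Big)\Big|.$$
Modulo $\pi$, the angles $4\pi i/N$ take each multiple of $\pi/\nu$ equally often. Thus $\varrho=1/\kappa(\nu)$ by Lemma 5, and Lemma 7 gives the lower bound.\done

\head{Remark 2}. The cycles with $N=4\nu$ show that $\kappa(\nu)$ cannot be lowered for any $\nu$. The first part shows that the loss $\chi$ is not caused by the use of quadratic Lyapunov functions, since constant parameters already destroy asymptotic stability. The duality behind \eqref{lmi} is in the spirit of Paulsen's similarity theorem \cite{paulsen}, which identifies an optimal condition number with a supremum over matrix-valued functions.

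\subsection{Graphs with Exact Decoupling}

The following theorem describes the full range of validity of the equivalence in \cite{li}.

\head{Theorem 3}. Under Assumption 1, the following statements are equivalent.
\begin{itemize}
\item[1)] For every model and every $\delta>0$, the network is quadratically stable at level $\delta$ if and only if $A_\lambda$ is Hurwitz and $\|T_\lambda\|_\infty<1/\delta$ for all $\lambda\in\Lambda$.
\item[2)] Every regular elementary model satisfies $\delta_q=\delta_m$.
\item[3)] Every block $L_b$ is diagonally normalizable. Moreover, for each $\lambda\in\Lambda$, some block has an eigenvector for $\lambda$ each of whose entries is real or purely imaginary.
\end{itemize}

\head{Proof}. Statement 3) gives $\chi=1$ and $\nu_\lambda=1$ for all $\lambda$, so it implies 1) by Theorem 1. Clearly, 1) implies 2). Assume now that 2) holds.

Fix a block $M=L_b$. For $\mu\notin\Lambda$, let
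$$f^\mu(\lambda)=\frac{\dist(\mu,\Lambda)}{\mu-\lambda},$$
so that $|f^\mu|\leq1$ on $\Lambda$. Choose a sequence dense in $\mathbf{C}\setminus(\Lambda\cup\{0\})$. For $h\geq2$, apply Lemma 6 with $\epsilon=1/h$ to the constants $1$ and $-1$ and the functions $f^\mu$ given by the first $h$ terms of this sequence. The resulting model is regular, and $\delta_q=\delta_m\geq h/(h+1)$. By Lemma 4, $\Sigma(M)$ has a common Lyapunov matrix $P$ at level $h/(h+2)$.

As in the full block S-procedure \cite{scherer}, a multiplier is extracted from $P$. Since $E$ is a nonzero row, $\bE$ is onto. Define, for complex $z$ and $w$,
$$Q_h(z,w)=\min\{-\re\,x^*P(\bA x+\bD w):\ \bE x=z\}.$$
The form $-\re\,x^*P\bA x$ is positive definite. So the minimum is attained, and $Q_h$, being a Schur complement, is a Hermitian form with real coefficients. The Lyapunov inequality gives $Q_h(z,\Delta z)>0$ for $z\neq0$ and real diagonal $\Delta$ with $\|\Delta\|\leq h/(h+2)$. In particular, $Q_h\neq0$. The choice $x=(\jj\omega I-\bA)^{-1}\bD w$ gives $Q_h(T_M(\jj\omega)w,w)\leq0$.

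The number of variables of $Q_h$ does not depend on $h$. Normalize these forms and pass to a convergent subsequence. The limit $Q\neq0$ satisfies
\begin{equation}\label{mult}
Q(z,\Delta z)\geq0,\qquad Q(\pm w,w)\leq0,\qquad Q(f^\mu(M)w,w)\leq0
\end{equation}
for all real diagonal $\Delta$ with $\|\Delta\|\leq1$ and, by continuity, all $\mu\notin\Lambda$. The first two inequalities give $Q(z,\pm z)=0$. On real vectors, therefore,
$$Q(z,w)=z^THz+2z^TCw-w^THw,\qquad H=H^T,\quad C=-C^T,$$
and $Q(w,z)=-Q(z,w)$. If $\Delta$ has diagonal entries $\pm1$, then $Q(z,\Delta z)$ and $Q(\Delta z,z)$ are both nonnegative, so both vanish. Hence
$$H-\Delta H\Delta+C\Delta-\Delta C=0.$$
For $i\neq k$, the two choices $\Delta_{ii}=-\Delta_{kk}=\pm1$ give $H_{ik}=C_{ik}=0$. Thus $C=0$, and $H$ is diagonal and nonzero. The choice $\Delta=0$ in \eqref{mult} gives $H\geq0$.

The last inequality in \eqref{mult} now reads $f^\mu(M)^*Hf^\mu(M)\leq H$. So $\ker H$ is invariant under $(\mu I-M)^{-1}$, and hence under $M$. It is a proper coordinate subspace and $M$ is irreducible, which forces $H>0$. The matrix $M_b=H^{1/2}MH^{-1/2}$ then satisfies
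$$\|(\mu I-M_b)^{-1}\|\leq1/\dist(\mu,\Lambda),\qquad\mu\notin\Lambda.$$
Its resolvent consequently has only simple poles, with residues of norm at most one. These residues are the spectral projections, and a projection of norm at most one is orthogonal. Therefore $M_b$ is normal.

This holds for every $b$, so Lemma 7 applies. Together with 2), it gives $\varrho\geq1$ for each nonreal $\lambda\in\Lambda$. Some $M_b$ thus has an eigenvector $v$ for $\lambda$ with $|\re(v_i^2)|=|v_i|^2$ for all $i$. Each $v_i$ is then real or purely imaginary, and undoing the scaling preserves this property. For real $\lambda$ there is a real eigenvector. This proves 3).\done

The classification is simpler when the pinning gains are not fixed in advance.

\head{Corollary 1}. For a given graph, statement 1) of Theorem 3 holds for all pinning gains satisfying Assumption 1 if and only if every strongly connected component is detail balanced. Otherwise, the vectors $(d_1,\dots,d_N)$ for which it holds lie in one hyperplane.

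\head{Proof}. The block of a detail balanced component is made symmetric by the scaling $\diag(\sqrt{g_i})$. This proves sufficiency.

Consider a component that is not detail balanced, and suppose that $M=SL_bS^{-1}$ is normal, with $S=\diag(e^{u_i})$. Equality of the diagonals of $MM^T$ and $M^TM$ says that $u$ is a critical point of $\sum_{i,k}a_{ik}^2e^{2(u_i-u_k)}$, where the sum runs over the component. This is the balancing function of \cite{osborne}. It is strictly convex modulo constant vectors, because the component is connected. Hence $S$ is determined up to a scalar, independently of the pinning gains.

Write $M=\Theta-W$, where $\Theta$ is the diagonal part. Then $W$ does not depend on the pinning gains, and $W_{ik}\neq W_{ki}$ for some $i\neq k$. The $(i,k)$ entry of $MM^T-M^TM=0$ is
$$(\Theta_{ii}-\Theta_{kk})(W_{ik}-W_{ki})+(WW^T-W^TW)_{ik}=0,$$
which fixes the value of $d_i-d_k$.\done

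The gaps above concern the analysis of a given controller. They do not affect the two-step design of \cite{li}, in which only the threshold has to be adapted.

\head{Algorithm 1}.
\begin{itemize}
\item[1)] Find $P>0$ and $\tau>0$ satisfying the following inequality, which is an LMI after a Schur complement:
\begin{equation}\label{ric}
AP+PA^T-\tau BB^T+\delta^2DD^T+PE^TEP<0.
\end{equation}
\item[2)] Set $K=-\frac12B^TP^{-1}$ and take any $c\geq\tau/\min_{\lambda\in\Lambda}\re\lambda$.
\end{itemize}

\head{Corollary 2}. Under Assumption 1, some pair $(c,K)$ makes the network quadratically stable at level $\delta$ if and only if \eqref{ric} is feasible. In that case Algorithm 1 produces such a pair.

\head{Proof}. If such a pair exists, apply Theorem 1 to the real eigenvalue $\mu_1$, for which the factor is one. By Lemma 2, there is $P>0$ such that $AP+PA^T+\delta^2DD^T+PE^TEP$ is negative definite on $\ker B^T$. Hence \eqref{ric} holds for large $\tau$.

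The converse uses a familiar scaling of M-matrices (see, e.g., \cite{song}). Let $u$ and $v$ be positive left and right eigenvectors of $L_b$ for $\mu_b$, and put $S=\diag(\sqrt{u_i/v_i})$ and $M=SL_bS^{-1}$. The symmetric matrix $M+M^T$ has nonpositive off-diagonal entries and the positive eigenvector $(\sqrt{u_iv_i})_i$ with eigenvalue $2\mu_b$. Thus $c(M+M^T)\geq2c\mu_bI\geq2\tau I$, and
$$I\otimes(AP+PA^T+\delta^2DD^T+PE^TEP)-\tfrac c2(M+M^T)\otimes BB^T<0.$$
This is the inequality of Lemma 2 for $\Sigma(M)$ and the matrix $I\otimes P$. Lemma 4 completes the proof.\done

\section{Quadratic Stability of Uncertain Discrete-Time Multi-Agent Systems}

Now replace $\dot x_i$ in \eqref{agent} by the next state $x_i^+$, so that the network becomes $x^+=\bA_\Delta x$. The discrete-time controller of \cite{li} is the case where $c=1$ and the $a_{ik}$ are the off-diagonal entries of a symmetric stochastic matrix. Quadratic stability now means that $\bA_\Delta^TP\bA_\Delta<P$ for one $P>0$ and all admissible $\Delta$. In Definition 2, Hurwitz is replaced by Schur stable.

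\head{Theorem 4}. Theorems 1--3 and Corollary 1 hold for the discrete-time network, under the same assumptions and with the same constants. Here Hurwitz is replaced by Schur stable, and the eigenvalue $0$ in Theorem 2 by the eigenvalue $1$.

\head{Proof}. Lemma 4 carries over, using the equivalent inequalities $\bA_\Delta^TP\bA_\Delta<P$ and $\bA_\Delta P^{-1}\bA_\Delta^T<P^{-1}$. The sufficiency part of Theorem 1 follows as before.

For the necessity part, define $\eta,\xi,\zeta$ and $X$ as before, with $e^{\jj\omega}$ in place of $\jj\omega$. Put
$$X'=e^{\jj\omega}X=\bA X+\bD(v\otimes\eta),\qquad y=\bD^TPX'.$$
For real $x$ and $x'$,
$$2x'^TP\bA_\Delta x\leq x'^TPx'+x^T\bA_\Delta^TP\bA_\Delta x\leq x'^TPx'+x^TPx,$$
and the last inequality is strict if $x\neq0$. Apply this to the real parts and to the imaginary parts of $(e^{\jj t}X,e^{\jj t}X')$, maximize over $\Delta$ in each case, and add. This gives
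$$\re(X'^*P\bA X)+\delta\sum_i\beta_t(y_i,v_i\zeta)<X^*PX.$$
Since $X'^*P\bA X=X^*PX-\sum_iv_iy_i^*\eta$, this is \eqref{key}, and the rest of the proof is unchanged.

For the first part of Theorem 2, replace $A$ by $A+I$ in the model leading to \eqref{poly}. Then $A_\lambda$ is nilpotent and $T_\lambda(z)=z^{-h-2}R(\lambda)$ has the same norm as before. The eigenvalue $0$ of the state matrix moves to $1$.

Finally, associate with a regular continuous-time model the discrete-time models
$$(I+\sigma A,\ \sigma B,\ \sigma D,\ E,\ K,\ c),\qquad\sigma>0.$$
They are regular for small $\sigma$, and elementary if the original model is. Their state matrices are $I+\sigma\bA_\Delta$, and
$$(I+\sigma\bA_\Delta)^TP(I+\sigma\bA_\Delta)-P=\sigma(\bA_\Delta^TP+P\bA_\Delta)+\sigma^2\bA_\Delta^TP\bA_\Delta.$$
At a fixed level, discrete-time quadratic stability thus implies the continuous-time property, and the converse holds for small $\sigma$ by compactness. So the margins $\delta_q$ converge to the continuous-time value as $\sigma\to0$. The discrete-time norm of the mode $\lambda$ is the maximum of $\|T_\lambda(s)\|$ on the circle $|1+\sigma s|=1$. On bounded sets this circle approaches the imaginary axis, where $T_\lambda$ has no poles, and $T_\lambda$ vanishes at infinity. So the margins $\delta_m$ converge as well.

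The lower bound in the second part of Theorem 2 therefore carries over. Likewise, statement 2) of Theorem 3 in discrete time implies the same statement in continuous time, and hence 3). The remaining assertions follow from the discrete-time Theorem 1, and the proof of Corollary 1 uses only condition 3).\done

\head{Remark 3}. For undirected graphs, Theorem 4 reduces to the equivalence in Theorem 5 of \cite{li}. No discrete-time version of Corollary 2 is asserted.

\section{Examples}

The two examples show that each half of the undirected equivalence can fail with three agents.

\head{Example 1}. Consider a directed cycle with $N\geq3$ nodes, unit weights and equal positive pinning gains. Here $\chi=1$, so the decoupled test is sufficient. By Theorem 2, it can underestimate the quadratic stability margin by the following factors.
$$\begin{array}{c|ccccc}
N&3&4&5&8&N\to\infty\\\hline
\sup\delta_q/\delta_m&3/2&1&5(\sqrt5-1)/4&\sqrt2&\pi/2
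\end{array}$$
The test is exact for all models only when $N=4$. Pinning every node is not essential. Indeed, the vector $g=\hL^{-1}e_1$ is positive, and $\diag(g)^{-1}\hL\diag(g)$ is the pinned Laplacian of a weighted cycle in which only the first node is pinned. By Lemma 4, this network has the same margins.

\head{Example 2}. Take the directed triangle with unit weights, $d_1=2$ and $d_2=d_3=0$. Then
$$\hL=\begin{bmatrix}3&0&-1\\-1&1&0\\0&-1&1\end{bmatrix},\qquad\Lambda=\Big\{2,\ \frac{3\pm\sqrt5}{2}\Big\}.$$
The agents are unit masses with uncertain damping, coupled through their positions:
$$\ddot y_i+\epsilon(1+F_i)\dot y_i=u_i,\qquad u=-\hL y,\qquad\epsilon>0.$$
Each $T_\lambda(s)=-\epsilon s/(s^2+\epsilon s+\lambda)$ has norm one, so $\delta_m=1$. For constant $F_i$, the characteristic equation of the network is
$$\prod_{i=1}^3\big(s^2+\epsilon(1+F_i)s+\hL_{ii}\big)=1.$$
At $\epsilon=0$ it has the simple root $s=\jj\sqrt2$, where the three factors are $1,-1,-1$. For $(F_1,F_2,F_3)=(\delta,-\delta,-\delta)$, implicit differentiation gives
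$$s=\jj\sqrt2+\frac{3\delta-1}{2}\,\epsilon+O(\epsilon^2).$$
Thus, for each $\delta\in(1/3,1)$ and all sufficiently small $\epsilon$, the network is unstable although it passes the decoupled test.

\section{Conclusion}

The decoupled criterion of \cite{li} has been extended, in continuous and discrete time, to nonnegatively weighted directed graphs in which every node is reachable from a pinned one. Its necessity part survives up to the factor $\nu\sin(\pi/2\nu)$, which is optimal for every $\nu$. Its sufficiency part loses exactly the factor $\chi$ in the worst case over agents of all dimensions. The graphs on which nothing is lost have been classified. Two questions remain open: the supremum of $\delta_q/\delta_m$ on an arbitrary individual graph, and the best sufficiency constant when the dimensions of the agents are fixed.

\end{document}
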